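# Prime Time for Maintenance: Tight LP-Size Bounds for Unconstrained VITA(min) with Small Integer Loads

Claude

*Autonomous unpublished manuscript*

## Abstract

Aiyar, Gupta, Rajaraman, Shen, Sun and Sundaram model maintenance downtime in a hybrid cloud by the problem VITA(min). They solve its unconstrained version in $d$ dimensions by trying $d!$ permutations. We determine how far linear programming and min-plus dynamic programming can reduce this factor when the loads are integers bounded by a constant $b$. In both models the program may depend arbitrarily on the bucket weights, but it must serve every list of load vectors.

For $2\le b\le5$ the optimal worst-case size is $2^{\Theta(d)}$. For every fixed $b\ge6$ it is
$$(\log d)^{(\rho+o(1))d},\qquad\text{where $\rho$ is the number of odd primes smaller than $b$.}$$
The upper bounds come with deterministic exact algorithms whose running times match them up to a polynomial in the input length. The lower bounds apply to the two models just named and use no complexity assumption.

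**Keywords and phrases** Vector assignment, exact algorithms, extension complexity

## 1 Introduction

A cloud that has to be taken down for maintenance is best taken down in its quietest hour. Which hour that is depends on the services it hosts. A customer with several clouds therefore makes two linked decisions: where each service runs, and when each cloud goes down.

Aiyar et al. [1] express this problem as VITA(min), one case of their Vectors-In-Total Assignment framework. Without assignment constraints, they show that it is inapproximable in polynomial time unless P = NP, and that it can be solved exactly in time $O(mn\cdot d!)$ [1, Theorems 7 and 5]. Since approximation is ruled out, the remaining question is how much of the $d!$ is needed. We study this question for loads recorded on a fixed integer scale.

### 1.1 Motivation and Model

The input is a list $\mathcal V$ of $n$ load vectors in $\{0,1,\dots,b\}^d$, together with $m$ buckets of rational weights $0<w_1\le\dots\le w_m$. Unconstrained VITA(min) asks for a partition $B_1,\dots,B_m$ of $\mathcal V$ that minimizes
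$$\sum_j w_j\min_k\sum_{v\in B_j}v(k).$$

Write $[b]=\{1,\dots,b\}$. By Lemma 1 below, it suffices to treat $m=d$ and vectors in $[b]^d$. The optimum $\mathrm{OPT}(\mathcal V)$ is then the minimum, over permutations $\pi$ of $[d]$, of
$$\Phi_{\mathcal V}(\pi)=\sum_{v\in[b]^d}n_v\,c^\pi_v,\qquad c^\pi_v=\min_k v(k)\,w_{\pi(k)},$$
where $n_v$ is the multiplicity of $v$ in $\mathcal V$. We measure two kinds of program, each designed for fixed $b$ and $w$.

**Model 1. Linear programs.** A *formulation* consists of a polyhedron, a point $u^\pi$ in it for each $\pi$, and an affine objective for each list $\mathcal V$. The objective must take the value $\Phi_{\mathcal V}(\pi)$ at $u^\pi$, and its minimum over the polyhedron must be $\mathrm{OPT}(\mathcal V)$. The size is the number of inequalities. Variables, equations and the computation of the objective are free.

This is the standard model of [22, 5, 4]. It covers every way of making the min-LP of [1] exact by adding variables and load-independent constraints, once that LP is written with one index for each possible vector.

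**Model 2. Min-plus dynamic programs.** A *min-plus circuit* has binary $\min$ and $+$ gates. Its inputs are arbitrary linear forms in the multiplicities $n_v$, and it must output $\mathrm{OPT}(\mathcal V)$ for every list. The size is the number of gates. Trying all permutations is such a circuit, with $d!$ inputs.

Let $\mathrm{LP}_b(d)$ and $\mathrm{MP}_b(d)$ be the smallest sizes in the two models, maximized over $w$. Logarithms are to base 2. Hidden constants may depend on $b$, and on $\varepsilon$ where it appears.

### 1.2 Our results

Let $\rho=\rho(b)$ be the number of odd primes smaller than $b$.

- **Fixed $b\ge6$, upper bound.** The problem can be solved in time $(\log d)^{\rho d}(\log\log d)^{O(d)}$ times a polynomial in the input length. There are formulations and circuits of size $(\log d)^{\rho d}(\log\log d)^{O(d)}$ (Theorem 9).
- **Fixed $b\ge6$, lower bound.** Both models require size $(\log d)^{(\rho-o(1))d}$, even for integer weights at most $\sqrt d$ (Theorem 15). This is our main result. The bound is superpolynomial in the number $b^d$ of possible vectors, so it cannot follow from counting dimensions.
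- **The two extremes.** For $2\le b\le5$ both sizes are $2^{\Theta(d)}$. For $b=d^2+1$ both are $\Theta(d!)$ (Theorem 7 and Proposition 10).

| Largest load $b$ | Optimal worst-case size in both models |
|---|---|
| 2 to 5 | $2^{\Theta(d)}$ |
| 6, 7 | $(\log d)^{(2+o(1))d}$ |
| 8 to 11 | $(\log d)^{(3+o(1))d}$ |
| 12, 13 | $(\log d)^{(4+o(1))d}$ |
| 100 | $(\log d)^{(24+o(1))d}$ |

The primes enter through the graph $G_b$ on the real interval $[1,b)$ that joins $x$ to $ax$ for each integer $a\ge2$ with $ax<b$. This graph records which weights interact in the objective. For $b\le5$ its components are bounded. For $b\ge6$ the ball of radius $\ell$ about 1 has $\Omega(\ell^\rho)$ points.

One position in a permutation carries about $\log d$ bits. That is enough to send a short message per dimension across nearly $\log d$ edges of $G_b$. Each dimension can thus make a verifiable choice among nearly $(\log d)^\rho$ weights. The algorithm shows that longer-range interactions can always be cut cheaply.

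### 1.3 Related Work

To our knowledge, [1] gives the only previous exact algorithm for unconstrained VITA(min), and no lower bound was known in either model. Onn [19] studies vector partitioning with general objectives.

Many ordering problems have single-exponential dynamic programs [10] or divide-and-conquer algorithms [9]. The closest analogue of our setting is channel assignment. It takes factorial time in general by known methods, and single-exponential time for *every* fixed bound on its integer data [17]. Superexponential lower bounds for it and for other permutation problems [21, 11, 14] assumed the Exponential Time Hypothesis. That hypothesis was refuted in preprints of October 2026 (see [18]), and we do not use it.

Yannakakis [22] related LP size to nonnegative rank, which led to exponential lower bounds such as [6]. The permutahedron itself needs only $\Theta(d\log d)$ inequalities [7]. The relation between LP size and treewidth is studied in [2], and the passage from dynamic to linear programs in [3, 15].

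We use several known ideas. Lemma 12 combines the parity pseudo-distributions of Grigoriev [8] and Schoenebeck [20] with the junta approximation method of Chan, Lee, Raghavendra and Steurer [5] and Lee, Raghavendra and Steurer [12]. We prove it in full because we need the sharp constant in its exponent. Lemma 8 uses region growing [13] and the longest-first order of the Vitali covering lemma. Routing constraints through a host graph is in the spirit of Marx [16]. Storing $\log d$ bits per element of a permutation appears in [14, 21].

Section 2 rewrites the objective, Section 3 gives the upper bounds and Section 4 the lower bounds. All proofs are in the Appendix.

## 2 VITA(min) and nested sets

The first lemma is essentially [1, Lemmas 3 and 4].

▶ **Lemma 1.** *If $m\ge d$, then $\mathrm{OPT}(\mathcal V)=\min_\pi\Phi_{\mathcal V}(\pi)$, and vectors with a zero entry may be ignored. An instance with $m<d$ reduces to at most $2^d$ instances with $m$ buckets and $m$ dimensions.*

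From now on $m=d$. For a permutation $\pi$, a real $x$ and $0\le t<bw_1$, put
$$S_\pi(x)=\{k:w_{\pi(k)}\le x\},\qquad z^\pi_k(t)=\lfloor t/w_{\pi(k)}\rfloor+1\in[b].$$
The sets $S_\pi(x)$ are nested, and their sizes do not depend on $\pi$. Moreover $S_\pi(t/a)=\{k:z_k^\pi(t)>a\}$. Thus $z^\pi(t)$ carries the same information as the sets $S_\pi(t/a)$ for $a\in[b-1]$.

▶ **Lemma 2.** *With vectors compared coordinatewise,*
$$c_v^\pi=\int_0^{bw_1}\mathbf 1[v\ge z^\pi(t)]\,dt.$$
*Conversely, for every $g:[b]^d\to\{0,\dots,G\}$ there are a list $\mathcal V$ of at most $2(2b)^dG$ vectors and a constant $C$ such that, for all $\pi$,*
$$\Phi_{\mathcal V}(\pi)=C+\int_0^{bw_1}g(z^\pi(t))\,dt.$$

A *test* is an arbitrary condition on a pair $(S_\pi(\theta),S_\pi(a\theta))$, where $a\in[b-1]$ and $0<a\theta<bw_1$. Taking $a=1$ allows conditions on a single set.

▶ **Corollary 3.** *Suppose the weights are integers. For any $p$ tests there are a list $\mathcal V$ of at most $2p(2b)^d(bw_1)!$ vectors and constants $C$ and $M>0$ such that*
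$$\Phi_{\mathcal V}(\pi)=C+M\cdot(\text{number of tests that $\pi$ fails}).$$

The *nonnegative rank* $\operatorname{rk}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it. A *slack matrix* is a matrix with entries $\Phi_{\mathcal V}(\pi)-\tau_{\mathcal V}$, indexed by some permutations and some lists, where $\tau_{\mathcal V}\le\mathrm{OPT}(\mathcal V)$.

▶ **Lemma 4.** *If $(b,w)$ has a formulation or a min-plus circuit of size $r$, then every slack matrix has nonnegative rank at most $2r+1$.*

## 3 Upper bounds

In this section we scale so that $w_1=1$, and lower all weights above $b$ to $b$. The second step changes no $c_v^\pi$, since $c_v^\pi\le b$.

### 3.1 Separating partitions - divide and conquer

Partition $[1,b]$ into finitely many *parts*, each a single point or an open interval. Give each open interval a color from $\{0,1,2,\dots\}$, and leave the single points uncolored. The partition is *separating* if, for every $t\in[1,b)$, the numbers $t/a$ with $a\in[b-1]$ meet at most one positive color.

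A separating partition is *$(R,p,\beta)$-good* for a multiset of $s$ weights if:

- it has at most $R$ parts and at most $p$ positive colors;
- at most $2s/\log d$ of the weights have color 0;
- at most $\beta s$ of the weights have any one positive color.

A *block* is a set of consecutive buckets. Given $\pi$ and a family $\mathcal F$ of disjoint blocks, Algorithm 1 computes the least cost obtainable from $\pi$ by rearranging the dimensions within each block. The first call has $\mathcal F=\{[d]\}$.

**Algorithm 1** Solve$(\pi,\mathcal F)$

1. If $\mathcal F$ is empty, return $\Phi_{\mathcal V}(\pi)$.
2. Find a good partition for the weights of the buckets in $\mathcal F$.
3. Split each block into sub-blocks according to the parts. Let $\mathcal F_g$ be the family of sub-blocks of color $g$.
4. Enumerate the ways to distribute each block's dimensions among its sub-blocks and to order those in sub-blocks of color 0. Fix one representative permutation $\pi'$ for each way.
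5. Return $\displaystyle\min_{\pi'}\Big[\Phi_{\mathcal V}(\pi')+\sum_{g\ge1}\big(\mathrm{Solve}(\pi',\mathcal F_g)-\Phi_{\mathcal V}(\pi')\big)\Big]$.

▶ **Lemma 5.** *Let $\beta\le1/2$. Suppose an $(R,p,\beta)$-good partition can be found in polynomial time for every nonempty multiset of at most $d$ weights. Put*
$$T=(p+1)^{1+\log d}(4R)^{d/(1-\beta)}.$$
*Then an optimal permutation can be found in time $T$ times a polynomial. Moreover $\mathrm{LP}_b(d)\le T$ and $\mathrm{MP}_b(d)=O(pT)$.*

### 3.2 Loads at most 5 - single exponential

▶ **Lemma 6.** *For $b=5$, an $(O(1),2,1/2)$-good partition can be found in polynomial time.*

Lemmas 1, 5 and 6 give the following.

▶ **Theorem 7.** *Unconstrained VITA(min) with loads in $\{0,\dots,5\}$ can be solved in time $2^{O(d)}$ times a polynomial in the input length. For $b\le5$, both $\mathrm{LP}_b(d)$ and $\mathrm{MP}_b(d)$ are $2^{O(d)}$.*

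### 3.3 Loads at most $b$ - $(\log d)^{(\rho+o(1))d}$

Put $L_1=\lceil\log d\rceil$ and $L_2=\lceil\log L_1\rceil$. We grow about $L_1^\rho$ regions, each a union of about $L_1^\rho$ intervals. Counting all their endpoints would give the exponent $2\rho$. Growing regions from the longest intervals first hides almost all of those endpoints.

▶ **Lemma 8.** *For fixed $b\ge6$ and large $d$, an $\big(O(L_1^\rho L_2^{\rho+2}),\,L_2+1,\,2/L_2\big)$-good partition can be found in polynomial time.*

▶ **Theorem 9.** *Fix $b\ge6$. Unconstrained VITA(min) with loads in $\{0,\dots,b\}$ can be solved in time $(\log d)^{\rho d}(\log\log d)^{O(d)}$ times a polynomial in the input length. Both $\mathrm{LP}_b(d)$ and $\mathrm{MP}_b(d)$ are at most $(\log d)^{\rho d}(\log\log d)^{O(d)}$.*

## 4 Lower bounds

### 4.1 Very small and very large loads - diagonal slack matrices

▶ **Proposition 10.** *For $b\ge2$, both $\mathrm{LP}_b(d)$ and $\mathrm{MP}_b(d)$ are $\Omega(2^d/\sqrt d)$. For $b=d^2+1$, both are $\Theta(d!)$, with absolute constants.*

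The second statement is a dimension count, and its proof uses lists of more than $d!$ vectors. Fixed $b\ge6$ needs a different argument.

### 4.2 Two ingredients - a growing ball and a sparse constraint system

▶ **Lemma 11.** *Fix $b\ge6$. For every integer $\ell\ge1$, the graph $G_b$ contains a tree rooted at 1, of depth $O(\ell)$, whose vertex set $X$ satisfies $\ell^\rho\le|X|=O(\ell^{\rho+1})$. The elements of $X$ are rationals with a common denominator $M_0=2^{O(\ell)}$.*

▶ **Lemma 12.** *Fix $\varepsilon\in(0,1)$, let $K$ be large, and put $q=2^{K^2}$. There are a graph $H$ on $[K]$ with $h=O(K)$ edges, a finite set $Y$, and functions $f_e^y:[q]^K\to\{0,1\}$ for $e\in E(H)$ and $y\in Y$, with the following properties. Each $f_e^y(\xi)$ depends only on the coordinates of $\xi$ at the two ends of $e$. The matrix*
$$F(\xi,y)=\sum_{e}f_e^y(\xi)-1$$
*is nonnegative, and $\operatorname{rk}_+F\ge2^{(1-\varepsilon)K^3}$.*

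### 4.3 Fixed $b\ge6$ - the matching bound

We embed $F$ in slack matrices of VITA(min). Fix $\varepsilon\in(0,1)$ and let $d$ be large. Apply Lemmas 11 and 12 with
$$\ell=\Big\lfloor\frac{\log d}{(\log\log d)^2}\Big\rfloor,\qquad K=\Big\lfloor\big((1-\varepsilon)\rho\,d\log\log d\big)^{1/3}\Big\rfloor .$$
Number the edges of $H$ from 1 to $h$. Put $\lambda=\lfloor\log|X|\rfloor$, so that $\lambda\ge(\rho-o(1))\log\log d$.

**Dimensions.** Each vertex of $H$ receives $\lceil K^2/\lambda\rceil$ *data dimensions*. There are at most $(1-\varepsilon+o(1))d$ of these in all. Fix a surjection $X^{\lceil K^2/\lambda\rceil}\to[q]$. Every map $\kappa$ from the data dimensions to $X$ then encodes some $\xi\in[q]^K$, and every $\xi$ has an encoding. Let $D_j$ be the set of data dimensions of the two ends of edge $j$.

Choose an odd integer $Q\in[d^{1/4},d^{1/4}+2]$. Set aside $P=\lfloor\varepsilon d/(2Q)\rfloor$ *pools* of $Q$ further dimensions each, and identify each pool with $\mathbb Z_Q$. The remaining dimensions are idle.

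**Messages.** A *claim* for edge $j$ is a triple $(k,x,\mathrm{in})$ or $(k,x,\mathrm{out})$ with $k\in D_j$ and $x\in X$. It is *addressed to* $x$. For $\kappa':D_j\to X$, let $\mathrm{cl}(\kappa')$ consist of the following claims, for each $k\in D_j$:

- $(k,\kappa'(k),\mathrm{in})$;
- if $\kappa'(k)\ne1$, also $(k,x,\mathrm{out})$, where $x$ is the largest element of $X$ below $\kappa'(k)$.

A *message* for edge $j$ is a set of claims for that edge. Number these messages $0,1,2,\dots$ in order of nondecreasing size.

For each $\xi$ fix an encoding $\kappa$. Let $W_\xi(x,j)$ consist of the claims in $\mathrm{cl}(\kappa|_{D_j})$ that are addressed to the subtree rooted at $x$. Let $e(x,j)$ be the number of base-$Q$ digits in the number of this message. The *profile* of $\xi$ is the collection of all the numbers $e(x,j)$ and $|\kappa^{-1}(x)|$.

▶ **Lemma 13.** *Every profile satisfies $\sum_{x,j}e(x,j)=O(d/\log\log d)$ and $\max_{x,j}e(x,j)\le P$. There are at most $2^d$ profiles.*

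**Weights.** Fix a profile. For $x\in X$ and $j\in[h]$, the *slot* $(x,j)$ has weight
$$\theta(x,j)=x\Big(1+\frac{j}{bhM_0}\Big).$$
Since $x<\theta(x,j)<x+1/M_0$, these weights are below $b$ and are ordered lexicographically by $(x,j)$.

Create $2e(x,j)$ buckets of weight $\theta(x,j)$, and $|\kappa^{-1}(x)|$ more of weight $\theta(x,1)$. Add buckets of weight $b$ to bring the total to $d$. Write $S_\pi(x,j)$ for $S_\pi(\theta(x,j))$.

**Reading messages from a permutation.** Slot $(x,j)$ has $e(x,j)$ digit positions. List all the positions slot by slot, in order of weight, and deal them cyclically to the pools. By Lemma 13, each pool receives at most one position per slot and at most $Q/5$ positions in all.

The digit at a position of slot $(x,j)$ is the sum, modulo $Q$, of the elements of its pool that lie in $S_\pi(x,j)$. The digits of the slot spell the number of a message $W_\pi(x,j)$. We take this message to be empty if the number is out of range. It depends only on the set $S_\pi(x,j)$.

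**Tests.** Given $y\in Y$, impose the following for all $x\in X$ and $j\in[h]$.

- **(T1)** $S_\pi(x,j)$ contains exactly $\sum_{x'\le x}|\kappa^{-1}(x')|$ data dimensions.
- **(T2)** Every claim in $W_\pi(x,j)$ addressed to $x$ states correctly whether its dimension is in $S_\pi(x,j)$.
- **(T3)** For each child $x'$ of $x$, every claim in $W_\pi(x,j)$ addressed to the subtree of $x'$ also lies in $W_\pi(x',j)$.
- **(T4)** $W_\pi(1,j)=\mathrm{cl}(\kappa')$ for some $\kappa':D_j\to X$.
- **(T5)** If $W_\pi(1,j)=\mathrm{cl}(\kappa')$, then $f_j^y$ vanishes on the two values that $\kappa'$ encodes.

There is one test (T3) for each tree edge and each $j$, and one test (T5) for each $j$. All of these are tests in the sense of Section 2, because a tree edge has the form $\{x,ax\}$ and $\theta(ax,j)=a\,\theta(x,j)<b\le bw_1$.

▶ **Lemma 14.** *For every $y$, every permutation fails some test. For every $\xi$ with the fixed profile there is a permutation $\pi_\xi$, independent of $y$, that fails exactly $\sum_jf_j^y(\xi)$ tests.*

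▶ **Theorem 15.** *For every fixed $b\ge6$, both $\mathrm{LP}_b(d)$ and $\mathrm{MP}_b(d)$ equal $(\log d)^{(\rho+o(1))d}$. The lower bound holds for some positive integer weights at most $\sqrt d$. For formulations, it holds even if only lists of $2^{O(d)}$ vectors have to be served.*

## 5 Conclusion and Future work

For every fixed load bound we have found the optimal size of linear programs and min-plus circuits for unconstrained VITA(min). The exponent is determined up to a constant factor for $2\le b\le5$, and up to a factor $1+o(1)$ for $b\ge6$.

Our lower bounds leave open whether algorithms outside these models, such as algebraic ones, can do better. It is also open whether the bound for formulations holds for lists of only polynomially many vectors. A third question is how the size passes from $(\log d)^{\Theta(d)}$ to $d!$ as $b$ grows with $d$.

## A Proofs

**Proof of Lemma 1.** Let each bucket $j$ choose the dimension $k_j$ in which it is charged. Exchanging the order of minimization gives
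$$\mathrm{OPT}(\mathcal V)=\min_{k_1,\dots,k_m}\sum_{v\in\mathcal V}\min_j w_j\,v(k_j).$$
An optimal partition sends each vector to a bucket that attains the inner minimum.

Among buckets that choose the same dimension, only the cheapest matters. Moving the distinct chosen dimensions, in order, onto the cheapest buckets raises none of their weights. If $m\ge d$, giving the unchosen dimensions to the next buckets cannot raise the cost, and it yields a permutation. Under any permutation, a vector with a zero entry costs nothing.

If $m<d$, at most $m$ dimensions are chosen, so it suffices to try every set of $m$ dimensions. ◀

**Proof of Lemma 2.** We have $c_v^\pi\le bw_1$, and $c_v^\pi>t$ holds exactly when $v\ge z^\pi(t)$. This gives the first formula.

Extend $g$ by zero outside $[b]^d$, and put
$$a_v=\sum_{U\subseteq[d]}(-1)^{|U|}g(v+\mathbf 1_U).$$
Telescoping in each coordinate gives $\sum_{v\ge z}a_v=g(z)$. Also $|a_v|\le2^dG$. Take $a_v+2^dG$ copies of each $v\in[b]^d$. Then
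$$\Phi_{\mathcal V}(\pi)=\int_0^{bw_1}g(z^\pi(t))\,dt+2^dG\sum_vc_v^\pi .$$
The last sum does not depend on $\pi$, because $[b]^d$ is invariant under permuting coordinates. ◀

**Proof of Corollary 3.** For $z\in[b]^d$ write $Z_a=\{k:z_k>a\}$. Consider the $i$th test, with parameters $\theta$ and $a$. Set $g_i(z)=1$ if
$$|Z_a|=|S_\pi(\theta)|,\qquad |Z_1|=|S_\pi(a\theta)|,$$
and the pair $(Z_a,Z_1)$ violates the test. Set $g_i(z)=0$ otherwise. The prescribed sizes do not depend on $\pi$.

Let $\omega_i$ be the measure of the set of $t\in[0,bw_1)$ for which $z^\pi(t)$ satisfies the two size conditions. It does not depend on $\pi$. It is positive, since the conditions hold on an interval starting at $a\theta$. It is an integer at most $bw_1$, since $z^\pi(t)$ changes only at integers.

Nested sets of equal size coincide. Hence $\int g_i(z^\pi(t))\,dt$ equals $\omega_i$ if $\pi$ fails the test, and 0 otherwise. Apply Lemma 2 to $g=\sum_i(M/\omega_i)g_i$ with $M=(bw_1)!$. ◀

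**Proof of Lemma 4.** For a formulation, the objective minus $\tau_{\mathcal V}$ is nonnegative on the polyhedron. By Farkas' lemma, it equals there a nonnegative constant plus a nonnegative combination of the $r$ slacks. Evaluating at the points $u^\pi$ gives a factorization with $r+1$ terms.

For a circuit, unfold it into a tree. Descend from the output, following both inputs of each $+$ gate and one chosen input of each $\min$ gate. The circuit inputs that are reached sum to a linear form $\langle p,\cdot\rangle$. On a multiplicity vector $\mathbf n$, the output is the minimum of $\langle p,\mathbf n\rangle$ over all such $p$.

By telescoping, $\langle p,\mathbf n\rangle-\mathrm{OPT}(\mathcal V)$ is a nonnegative combination of the at most $2r$ nonnegative quantities
$$\text{(value of an input of a min gate)}-\text{(value of that gate)}.$$
The coefficients depend only on $p$. The same therefore holds for every $p$ in the convex hull $\mathcal P$ of these forms.

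It remains to show that $c^\pi\in\mathcal P$. If $c^\pi$ did not dominate a point of $\mathcal P$, strict separation would give a nonnegative vector $\mathbf n$ with $\langle c^\pi,\mathbf n\rangle<\min_{p\in\mathcal P}\langle p,\mathbf n\rangle$. After perturbing and scaling, $\mathbf n$ is integral, which contradicts the correctness of the circuit. So $c^\pi\ge p$ for some $p\in\mathcal P$. All permutations are optimal for $\mathbf n=\mathbf 1$, so $\langle c^\pi,\mathbf 1\rangle\le\langle p,\mathbf 1\rangle$. Hence $c^\pi=p$.

One further rank-one term accounts for $\mathrm{OPT}(\mathcal V)-\tau_{\mathcal V}$. ◀

**Proof of Lemma 5.** *Correctness.* Every rearrangement of $\pi$ within blocks is a rearrangement $\sigma$ of some representative $\pi'$ within the sub-blocks that are uncolored or have a positive color. An uncolored sub-block has equal weights, so its order is irrelevant. Let $\sigma_g$ make only those changes of $\sigma$ that lie in color $g$.

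The order inside a sub-block affects $S_\sigma(x)$ only if $x$ lies between its least and greatest weights, and hence in its part. The partition is separating, so for each $t$ at most one positive color can affect $z^\sigma(t)$. Lemma 2 now gives
$$c^\sigma-c^{\pi'}=\sum_{g\ge1}\big(c^{\sigma_g}-c^{\pi'}\big).\tag{1}$$
The $\sigma_g$ can be chosen independently, which justifies step 5. Recording the minimizers gives an optimal permutation.

*Time.* A call on $s$ buckets has at most $R^s d^{2s/\log d}=(4R)^s$ representatives. Let $T(s)$ be the largest total number of representatives in a call on at most $s$ buckets and in its descendants. Then $T(0)=0$ and
$$T(s)\le(4R)^s\big(1+p\,T(\lfloor\beta s\rfloor)\big).$$
Induction gives $T(s)\le(p+1)^{1+\log s}(4R)^{s/(1-\beta)}$.

*Size.* The recursion tree depends only on $b$ and $w$, and every term subtracted in step 5 is a linear form. The recursion is therefore a min-plus circuit with $O(pT)$ gates.

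For the formulation, consider the convex hull of the vectors $c^\sigma$ available to a call. By (1), it is the convex hull of a union, over $\pi'$, of translated Minkowski sums of the polytopes of the subcalls. Sizes of formulations add under Minkowski sums. The convex hull of a union of polytopes needs the sum of their sizes plus one inequality per member [3]. So $\operatorname{conv}\{c^\pi\}$ is a projection of a polytope with at most $T$ inequalities. The objective $\sum_vn_vc_v$ completes the formulation. ◀

**Proof of Lemma 6.** For $x\ge1$, let $\bar x\in[1,2)$ be $x$ divided by the appropriate power of 2. The edges $\{x,2x\}$ and $\{x,4x\}$ of $G_5$ preserve $\bar x$. An edge $\{x,3x\}$ requires $x=\bar x<5/3$, and it applies the bijection $\bar x\mapsto\overline{3x}$ of $[1,2)$. This bijection maps
$$[\tfrac43,\tfrac53)\to[1,\tfrac54),\qquad[1,\tfrac{10}9)\to[\tfrac32,\tfrac53)\to[\tfrac98,\tfrac54),\qquad[\tfrac{10}9,\tfrac43)\to[\tfrac53,2).$$
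So no five consecutive points of an orbit lie in $[1,5/3)$. A component of $G_5$ therefore has at most five values of $\bar x$, and at most 15 points.

Let $\phi(x)$ be the least point of the component of $x$. The walks of length less than 15 that are possible from $x$ are determined by which of finitely many fixed rational multiples of $x$ lie in $[1,5)$. Hence $[1,5)$ splits into $O(1)$ points and open intervals, on each of which $\phi(x)$ is a fixed positive multiple of $x$.

Let $\tau$ be a median of $\phi$ over the given weights below 5, or any number if there are none. Make single-point parts of 5 and of the $O(1)$ solutions of $\phi(x)=\tau$. Use color 1 where $\phi<\tau$ and color 2 where $\phi>\tau$. Each color contains at most half the weights. The numbers $t/a$ that are at least 1 all lie in the component of $t$, so the partition is separating. ◀

**Proof of Lemma 8.** We work on the circle $\mathbb T=\mathbb R_{>0}/2^{\mathbb Z}$, with lengths measured logarithmically. Let $\Sigma\subset\mathbb T$ be the image of $\{a/a':a,a'\in[b-1]\}$. It contains 1. Write $\Sigma^r$ for the set of products of $r$ of its elements, with $\Sigma^0=\{1\}$. An element of $\Sigma^r$ is determined by the exponents of $\rho$ odd primes, so $|\Sigma^r|=O(r^\rho)$ for $r\ge1$. Put
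$$r^*=(\rho+1)L_1L_2,\qquad N=L_2|\Sigma^{r^*}|=O(L_1^\rho L_2^{\rho+1}).$$
Let $\mu$ count the images in $\mathbb T$ of the $s$ given weights.

*Cells.* The measure $\nu(A)=\sum_{\sigma\in\Sigma^{r^*}}\mu(A\sigma)$ counts a multiset of $s|\Sigma^{r^*}|$ points. List them around the circle, and cut at the first point and at every $(\lfloor s/L_2\rfloor+1)$th point after it. This makes at most $N$ cut points. Call the open arcs between them *cells*. Each cell $I$ satisfies
$$\mu(I\Sigma^{r^*})\le\nu(I)\le s/L_2.\tag{2}$$
Number the cells $I_1,I_2,\dots$ in order of nonincreasing length.

*Regions.* We choose radii $0\le r_i<r^*$ in turn, and set
$$A_i^-=\bigcup_{j\le i}I_j\Sigma^{r_j},\qquad A_i=A_i^-\Sigma,\qquad A_0=\emptyset.$$
To choose $r_i$, consider $f(r)=\mu(I_i\Sigma^r\setminus A_{i-1})+s/N$. For large $d$,
$$\frac{f(r^*)}{f(0)}\le N+1<L_1^{\rho+1}\le(1+1/L_1)^{r^*}.$$
So some $r_i<r^*$ has $f(r_i+1)\le(1+1/L_1)f(r_i)$. The shell $Z_i=I_i\Sigma^{r_i+1}\setminus(I_i\Sigma^{r_i}\cup A_{i-1})$ then satisfies
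$$\mu(Z_i)\le\frac{\mu(A_i\setminus A_{i-1})+s/N}{L_1}.$$
Summing gives $\sum_i\mu(Z_i)\le2s/L_1$. Moreover $A_i\setminus A_i^-\subseteq\bigcup_jZ_j$, because a point of the left side lies in $Z_j$ for the first $j$ such that $A_j$ contains it.

*Colors.* By (2), each increment $\mu(A_i\setminus A_{i-1})$ is at most $s/L_2$. Group consecutive indices, closing a group as soon as its increments total at least $s/L_2$. This gives at most $L_2+1$ groups, each with total at most $2s/L_2$. Let $i_g$ be the last index of group $g$.

Every point $x$ other than a cut point lies in some $A_{i_g}$. Take the least such $g$. Give $x$ color $g$ if $x\in A_{i_g}^-$, and color 0 otherwise. Then color 0 has mass at most $2s/L_1$, and each positive color has mass at most $2s/L_2$.

If $x$ has color $g\ge1$, then $x\Sigma\subseteq A_{i_g}$, so no point of $x\Sigma$ has a larger color. As $\Sigma$ is closed under inverses, two points whose ratio lies in $\Sigma$ never have different positive colors.

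*Endpoints.* Let $A$ be $A_i$ or $A_i^-$. It contains $I_1,\dots,I_i$, and it is a finite union of open arcs, each at least as long as $I_i$. A later cell $I_j$ is no longer than any of these arcs. So $A\cap I_j$ is the union of an initial and a final segment of $I_j$, either of which may be empty. Thus $A$ has at most two boundary points in each cell.

The cut points and the boundary points of all the sets $A_{i_g}$ and $A_{i_g}^-$ therefore number $O(NL_2)$. Each has at most $1+\log b$ preimages in $[1,b]$. Make these preimages, together with 1 and $b$, the single-point parts. Each open interval between them inherits one color. The resulting partition is separating and has $O(NL_2)$ parts.

All endpoints are given weights multiplied by rationals with $O(r^*)$ bits, so the construction takes polynomial time. ◀

**Proof of Theorem 9.** For bounded $d$, try all permutations. Otherwise apply Lemmas 1, 5 and 8. Here $1/(1-\beta)\le1+4/L_2$ and $\log(4R)=O(L_2)$. Hence
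$$T=R^d\,2^{O(d)}\le(\log d)^{\rho d}(\log\log d)^{O(d)}.\qquad◀$$

**Proof of Proposition 10.** Take $\lfloor d/2\rfloor$ weights equal to 1 and the rest equal to 2. For each set $U$ of $\lfloor d/2\rfloor$ dimensions, apply Corollary 3 to the single test $S_\pi(1)\ne U$. With $\tau_{\mathcal V}=C$ we obtain a diagonal slack matrix of order $\binom d{\lfloor d/2\rfloor}$ with positive diagonal. Lemma 4 gives the first statement.

For the second, take $w_j=j$. For a permutation $\sigma$, let $g_\sigma(z)$ be 1 if $z_k>z_{k'}$ whenever $\sigma(k)<\sigma(k')$, and 0 otherwise. If $\pi\ne\sigma$, then $g_\sigma(z^\pi(t))=0$ for all $t$. If $\pi=\sigma$, it equals 1 for $t\in[d^2,d^2+1)$, because the numbers $\lfloor d^2/j\rfloor$, $j\in[d]$, are distinct.

Lemma 2 gives a diagonal slack matrix of order $d!$ with positive diagonal, and Lemma 4 applies. The upper bounds come from taking the convex hull, or the minimum, over all permutations. ◀

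**Proof of Lemma 11.** From $x\in[1,2)$ we can move to $3x<6\le b$, and then halve until we are back in $[1,2)$. Call this a *turn*. On a logarithmic scale, a turn is a rotation by the irrational number $\log3$. So a bounded number of turns leads from any starting point into $[1,b/(b-1))$. From there we can multiply by any prime $p<b$, and halve back into $[1,2)$.

Hence, starting at 1, in $O(\ell)$ steps we can reach a point of $[1,2)$ in which the primes $5\le p<b$ have any prescribed exponents from $[\ell]$. The next $\ell$ turns give $\ell$ different exponents of 3. By unique factorization, this yields $\ell^\rho$ distinct points within distance $O(\ell)$ of 1.

Take a shortest-path tree of the ball of that radius. Each of its points is a product of powers of the $\rho+1$ primes below $b$, with exponents of absolute value $O(\ell)$. This bounds both $|X|$ and $M_0$. ◀

**Proof of Lemma 12.** Put $\gamma=\varepsilon/4$ and $t=\lfloor(1-3\gamma)K\rfloor$.

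*The graph.* Take a path on $[K]$, add $\lceil4K/\gamma^2\rceil$ independent uniformly random edges, and discard duplicates. Consider two vertex sets of size at least $\gamma K$, not necessarily disjoint. A random edge joins them with probability at least $\gamma^2/2$. Since $4^Ke^{-2K}<1$, we can fix a connected graph $H$ with $h=O(K)$ edges in which every two such sets are joined by an edge.

If $|S|\le t$, then $H-S$ has a component with at least $\gamma K$ vertices. Otherwise some union of components would have size in $[\gamma K,2\gamma K)$. It would have no edge to the rest of $H-S$, which has at least $\gamma K$ vertices.

*The matrix.* Let $U_i$ be the set of assignments of bits to the edges at vertex $i$ whose sum is odd if $i=1$, and even otherwise. For $u\in\prod_iU_i$ and an edge $e=\{i,j\}$, let $\partial_e(u)\in\{0,1\}$ indicate that $u_i$ and $u_j$ disagree on $e$. The sum $\sum_e\partial_e(u)$ is odd, so it is at least 1.

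Let $Y$ consist of all tables $y=(y_{i,a})_{i\in[K],a\in[q]}$ with $y_{i,a}\in U_i$. Put
$$y(\xi)=(y_{i,\xi_i})_{i\in[K]},\qquad f_e^y(\xi)=\partial_e(y(\xi)).$$
Then $0\le F\le h$.

*A signed density.* For $A\subseteq E(H)$ let $\chi_A(u)=(-1)^{\sum_{e\in A}\partial_e(u)}$. Call $A$ *small* if at least $\gamma K$ vertices meet no edge of $A$. Put
$$\Psi=\sum_{A\text{ small}}\chi_A,\qquad\text{so that}\qquad|\Psi|\le\Gamma:=2^h.$$

Let $u$ be uniform and let $|S|\le t$. The function $\chi_A$ is a product of one factor per vertex. The factor at $i$ is constant if $A$ contains all or none of the edges at $i$, and otherwise it has mean zero. So $\mathbb E[\chi_A\mid u_S]$ equals $\chi_A$ if $A$ is all-or-none at every vertex outside $S$, and it equals 0 otherwise.

Fix a component $C$ of $H-S$ with at least $\gamma K$ vertices. A set $A$ of the first kind contains all or none of the edges that meet $C$. If it contains none, it is small. If it contains all, it is not small, because every set of at least $\gamma K$ vertices is joined to $C$ by an edge.

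The small sets of the first kind therefore form a group $\mathcal A_S$ under symmetric difference. For fixed $u$, the map $A\mapsto\chi_A(u)$ is a character of this group. Hence
$$\mathbb E[\Psi\mid u_S]=\sum_{A\in\mathcal A_S}\chi_A(u)\in\{0,|\mathcal A_S|\}.\tag{3}$$

For $S=\emptyset$, connectivity gives $\mathcal A_S=\{\emptyset\}$, so $\mathbb E\Psi=1$. If $S$ consists of the ends of $e$, then $\{e\}\in\mathcal A_S$, so (3) vanishes whenever $\partial_e(u)=1$. Thus $\mathbb E[\Psi\,\partial_e]=0$. For uniform $\xi$ and $y$ it follows that
$$\mathbb E\big[\Psi(y(\xi))\,F(\xi,y)\big]=-1.\tag{4}$$

*A factorization.* Let $r=\operatorname{rk}_+F\le q^K$. Write
$$F(\xi,y)=\sum_{l=1}^r a_l\,\alpha_l(\xi)\,\beta_l(y),$$
where $a_l>0$ and $\alpha_l,\beta_l$ are probability densities with respect to the uniform measures. Since $F\le h$, we have $\sum_la_l\le h$ and $a_l\|\alpha_l\|_\infty\|\beta_l\|_\infty\le h$.

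The terms with $a_l\le1/(4\Gamma r)$ contribute at least $-1/4$ to (4) in total. In every other term, both densities are at most $\Lambda:=4\Gamma rh$. Fix such a term, and draw $y$ from $\beta_l$.

For $J\subseteq[K]\times[q]$, let $\Delta(J)$ be the relative entropy, in nats, of the law of $y_J$ with respect to the uniform law. Then $0\le\Delta(J)\le\ln\Lambda$. Put $\delta=1/(32\Gamma^2h^2)$ and $J_\xi=\{(i,\xi_i):i\in[K]\}$.

Start with $J=\emptyset$. While some $\xi$ has $\Delta(J\cup J_\xi)-\Delta(J)>\delta$, add $J_\xi$ to $J$. The process ends with
$$|J|\le J^*:=K\ln\Lambda/\delta.$$

For any $\xi$, the difference $\Delta(J\cup J_\xi)-\Delta(J)$ is the relative entropy of the law of $y_{J\cup J_\xi}$ with respect to the law that keeps $y_J$ and resamples the other entries uniformly and independently. By Pinsker's inequality, the $\ell_1$ distance between these two laws is at most $\sqrt{2\delta}=1/(4\Gamma h)$.

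Suppose $|J\cap J_\xi|\le t$. Under the resampled law, $\Psi(y(\xi))$ has nonnegative mean, by (3). Under the true law its mean is therefore at least $-1/(4h)$.

For uniform $\xi$, a union bound over sets of $t$ coordinates gives $\Pr[|J\cap J_\xi|>t]\le2^K(J^*/q)^t$. Under $\alpha_l$ this probability is at most $\Lambda$ times larger. So the term contributes at least
$$-a_l\Big(\frac1{4h}+\Gamma\Lambda2^K(J^*/q)^t\Big)$$
to (4). Summing over all terms gives
$$\tfrac12\le h\Gamma\Lambda2^K(J^*/q)^t.$$

Now $\Gamma=2^{O(K)}$ and $\Lambda=r\,2^{O(K)}$. Since $\ln\Lambda=O(K^3)$, also $J^*=2^{O(K)}$. For large $K$ we conclude that
$$r\ge q^t\,2^{-O(K^2)}\ge2^{(1-3\gamma)K^3-O(K^2)}\ge2^{(1-\varepsilon)K^3}.\qquad◀$$

**Proof of Lemma 13.** Edge $j$ has $N_j=2|D_j||X|$ possible claims. Since $h=O(K)$, we have $\sum_j|D_j|=O(d)$.

The root message for edge $j$ has at most $2|D_j|$ claims. Each occurs only along the path from the root to its addressee. Hence
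$$\sum_{x,j}|W_\xi(x,j)|=O(d\ell).$$

For $A\ge1$, the binomial theorem shows that a set of size $N_j$ has at most $A^s(1+1/A)^{N_j}$ subsets of size at most $s$. Take $A=|X|^2$. Messages are numbered in order of size, so
$$e(x,j)\le1+\frac{2|W_\xi(x,j)|\log|X|+2N_j/|X|^2}{\log Q}.$$
Summing over the $h|X|=d^{1/3+o(1)}$ slots gives
$$\sum_{x,j}e(x,j)\le h|X|+O\Big(\frac{d\ell\log\log d+d}{\log d}\Big)=O\Big(\frac d{\log\log d}\Big).$$

Also $e(x,j)\le N_j\le d^{2/3+o(1)}$, whereas $P=\Theta(d^{3/4})$. Finally, a profile consists of $d^{1/3+o(1)}$ integers between 0 and $d$, so there are at most $2^d$ profiles. ◀

**Proof of Lemma 14.** Suppose $\pi$ passes (T1) to (T4). The sets $S_\pi(x,j)$ are nested, so by (T1) the data dimensions in $S_\pi(x,j)$ do not depend on $j$. For $x=\max X$ they include every data dimension. Let $\kappa_\pi(k)$ be the least $x$ with $k\in S_\pi(x,1)$.

Fix $j$. By (T4), $W_\pi(1,j)=\mathrm{cl}(\kappa')$ for some $\kappa'$. By (T3), each of these claims reaches its addressee, and by (T2) it is true there. The claims about $k$ say exactly that $\kappa'(k)$ is the least $x$ with $k\in S_\pi(x,j)$. Hence $\kappa'=\kappa_\pi|_{D_j}$.

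Let $\xi'$ be the assignment encoded by $\kappa_\pi$. Then $\pi$ fails (T5) for exactly those $j$ with $f_j^y(\xi')=1$. There is at least one such $j$, because $F\ge0$. This proves the first statement.

Now let $\xi$ have the fixed profile, and let $\kappa$ be its chosen encoding. Give each data dimension $k$ a bucket of weight $\theta(\kappa(k),1)$. Then $k$ lies in the set of slot $(x,j)$ exactly when $\kappa(k)\le x$.

Process the slots in order of weight. For each digit position of slot $(x,j)$, give two unused elements of its pool buckets of weight $\theta(x,j)$. Choose them so that the sum of all used elements of the pool becomes the required digit of $W_\xi(x,j)$.

This asks for distinct unused $a,a'\in\mathbb Z_Q$ with a prescribed sum. At most $2Q/5$ elements are already used, which excludes at most $4Q/5$ values of $a$. Since $Q$ is odd, the condition $a\ne a'$ excludes one more. So a suitable pair exists.

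Give all remaining dimensions the buckets of weight $b$. The resulting permutation $\pi_\xi$ does not depend on $y$, and $W_{\pi_\xi}(x,j)=W_\xi(x,j)$ at every slot. It passes (T1) to (T4), and it fails (T5) exactly when $f_j^y(\xi)=1$. ◀

**Proof of Theorem 15.** The upper bound is Theorem 9.

For the lower bound, fix a profile, and multiply its weights and test thresholds by $bhM_0^2$. This does not affect which tests a permutation passes. The weights become positive integers at most
$$b^2hM_0^2=d^{1/3+o(1)}\le\sqrt d/b.$$

There are $O(h|X|)$ tests. For each $y$, Corollary 3 gives a list $\mathcal V_y$ of $2^{O(d)}$ vectors and constants $C_y$ and $M=(bw_1)!$. By Lemma 14, $\mathrm{OPT}(\mathcal V_y)\ge C_y+M$, and every $\xi$ with this profile satisfies
$$\Phi_{\mathcal V_y}(\pi_\xi)-(C_y+M)=M\,F(\xi,y).$$
Up to the factor $M$, the rows of $F$ with this profile thus form a slack matrix.

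Nonnegative rank is subadditive over a partition of the rows. By Lemmas 12 and 13, the slack matrix of some profile has nonnegative rank at least
$$2^{(1-\varepsilon)K^3-d}=(\log d)^{((1-\varepsilon)^2\rho-o(1))d}.$$

By Lemma 4, every formulation and every min-plus circuit for the weights of that profile has at least this size, up to a constant factor. For formulations, the proof of Lemma 4 uses only the lists $\mathcal V_y$. Since $\varepsilon>0$ was arbitrary, the theorem follows. ◀
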